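\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\sand}{\mathbin{\&}}
\newcommand{\dm}{\mathbin{\dot{-}}}
\newcommand{\bd}{\blacklozenge}
\newcommand{\Luk}{\text{\L}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Halt}{\mathit{Halt}}
\newcommand{\Rec}{\mathit{Rec}}
\newenvironment{pf}{\trivlist\item[\hskip\labelsep{\it Proof:\/}]\ignorespaces}{\hfill$\blacksquare$\endtrivlist}

\begin{document}

\title{The modal logic $KD45$ of many-valued frames is recursively axiomatizable over only one continuous t-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{$KD45$ of many-valued frames over continuous t-norms}
\institute{}
\maketitle

\begin{abstract}
Over G\"odel logic, the serial, transitive and Euclidean $[0,1]$-valued Kripke frames validate the same formulas as the possibilistic frames, and their logic is decidable. We show that each of these two properties characterizes the minimum among continuous t-norms. For any other continuous t-norm, no logic between the logic $K5$ of many-valued Euclidean frames and the logic $S5$ of many-valued similarity frames is recursively enumerable. The logics $K45$, $KD45$ and $S5$ of many-valued frames are $\Pi^0_1$-complete over the \L ukasiewicz t-norm and $\Pi^1_1$-complete over the product t-norm.
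\end{abstract}

\section{Introduction}

{\em Possibility theory} describes the beliefs of an agent by a distribution $\pi:W\to[0,1]$ on a set of worlds, with $\sup_y\pi(y)=1$. If propositions are evaluated by a continuous t-norm $*$ and its residuum $\Rightarrow$, the necessity and possibility degrees of $\varphi$ are
\[
\inf_{y\in W}\{\pi(y)\Rightarrow e(y,\varphi)\}\qquad\text{and}\qquad \sup_{y\in W}\{\pi(y)*e(y,\varphi)\},
\]
see \cite[Ch.~8]{Hajek98}. Many-valued modal logic \cite{BouJLC} evaluates $\Box\varphi$ and $\Diamond\varphi$ at a world $x$ by the same expressions, with an accessibility degree $R(x,y)$ in place of $\pi(y)$. The postulates of the belief logic $KD45$ then become the following conditions, for all $w,x,y\in W$:
\begin{itemize}
\item $R$ is {\em serial}: $\sup_y R(x,y)=1$;
\item $R$ is {\em transitive}: $R(w,x)*R(x,y)\le R(w,y)$;
\item $R$ is {\em Euclidean}: $R(w,x)*R(w,y)\le R(x,y)$.
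\end{itemize}
Possibility distributions, read as relations $R(x,y)=\pi(y)$, satisfy all three. So do the {\em similarity relations}, that is, the reflexive, symmetric and transitive ones. These give the relational version of $S5$, which underlies fuzzy rough sets \cite{DuPr} and similarity-based reasoning \cite{EGGR}.

Classically, the relational and the possibilistic semantics have the same logic. Bou, Esteva, Godo and Rodr\'iguez \cite{BEGR} asked whether this remains true over G\"odel logic, where $*=\min$ and the relational logic had been axiomatized by Caicedo and Rodr\'iguez \cite{CaiRod}. Their answer was positive. Rodr\'iguez, Tuyt, Esteva and Godo \cite{RTEG} later repaired the proof, extended it to $K45$ and obtained decidability. It is natural to ask which other t-norms admit this simplification, and how to axiomatize the relational logic for those that do not.

Here we answer both questions for all continuous t-norms. Throughout, the names of modal logics refer to validity in frames with {\em many-valued} accessibility.
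\begin{itemize}
\item If $*\ne\min$, every logic between $K5$ and $S5$ is $\Pi^0_1$-hard, and so has no recursive axiomatization. If $*$ has a product component, every such logic is $\Pi^1_1$-hard (Theorem~\ref{main}).
\item The relational $KD45$ agrees with the possibilistic logic iff it is decidable, iff it is recursively enumerable, iff $*=\min$ (Theorem~\ref{char}).
\item The logics $K45$, $KD45$ and $S5$ are $\Pi^0_1$-complete for the \L ukasiewicz t-norm and $\Pi^1_1$-complete for the product t-norm (Theorem~\ref{exact}).
\end{itemize}
No truth constants or $\Delta$ operator are used. For $KD45$ the lower bounds hold at modal depth two, whereas at depth one the two semantics always agree. Note that in \cite{Hajek98,Hajek10,CDS} the name $S5$ denotes the logic of frames with $R$ constantly $1$. That is a different logic, and it is axiomatizable in the \L ukasiewicz case.

The closest negative results are Vidal's. Over the \L ukasiewicz and product algebras, she proved that global consequence on crisp frames is not recursively axiomatizable \cite{Vidal22}, and that on transitive frames local consequence is undecidable, as is validity once $\Delta$ is added \cite{Vidal21}. Fuzzy description logics with global axioms are undecidable for many t-norms \cite{CeSt,BDP}. Montagna \cite{Montagna} showed that the minimum is the only continuous t-norm whose {\em first-order} tautologies are recursively enumerable. From \cite{CeSt,BDP,Vidal21,Vidal22} we take the idea of storing a computation in truth values and updating it with the strong conjunction. The device of forcing a common witness through a strong conjunction under a modality goes back to \cite{Vidal21}.

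Those reductions impose exact constraints along a directed structure, and we have neither resource. A similarity relation has no direction, and crisp $KD45$ frames cannot help, since they reduce to possibilistic ones. Moreover, the failure of a single formula gives only approximate constraints. We recover a direction by correcting the accessibility degrees with a potential, in the way edges are reweighted in shortest path algorithms \cite{Johnson}. We deal with the errors by making the encoded data grow faster than they do.

Section~2 fixes the semantics. Section~3 shows how to pass data from one world to another, and Section~4 uses this to simulate counter machines. Section~5 returns to the possibilistic semantics and proves the upper bounds. Section~6 lists what remains open. Three longer proofs are in the appendix.

\section{Kripke frames over a continuous t-norm}

Formulas are built from a countably infinite set $Var$ of variables with $\bot$, $\wedge$, $\vee$, $\sand$, $\to$, $\Box$ and $\Diamond$. We write $\top$ for $\bot\to\bot$, $\varphi\leftrightarrow\psi$ for $(\varphi\to\psi)\wedge(\psi\to\varphi)$, and $\varphi^n$ for $\varphi\sand\cdots\sand\varphi$ with $n$ factors. The symbol $*$ always denotes a continuous t-norm, and $a\Rightarrow a'=\max\{c: a*c\le a'\}$.

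\begin{definition}
A {\em frame} is a pair $\langle W,R\rangle$ with $W\neq\emptyset$ and $R:W\times W\to[0,1]$. A {\em $*$-model} adds a map $e:W\times Var\to[0,1]$. It is extended to all formulas by reading $\bot,\wedge,\vee,\sand,\to$ as $0,\min,\max,*,\Rightarrow$ and putting
\[
e(x,\Box\varphi)=\inf_y\{R(x,y)\Rightarrow e(y,\varphi)\},\qquad
e(x,\Diamond\varphi)=\sup_y\{R(x,y)*e(y,\varphi)\}.
\]
\end{definition}

We denote by $\mathcal K5(*)$ the class of Euclidean frames, by $\mathcal K45(*)$ its transitive members, and by $\mathcal{KD}45(*)$ those that are also serial. The class $\mathcal S5(*)$ of {\em $*$-similarity frames} consists of the transitive frames with $R(x,x)=1$ and $R(x,y)=R(y,x)$. The class $\mathcal P(*)$ of {\em possibilistic frames} consists of those with $R(x,y)=\pi(y)$ for some $\pi$ with supremum $1$. Thus
\[
\mathcal S5(*)\cup\mathcal P(*)\subseteq\mathcal{KD}45(*)\subseteq\mathcal K45(*)\subseteq\mathcal K5(*).
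\]
For any of these classes, $\Val(\mathcal C(*))$ is the set of formulas with value $1$ at every world of every $*$-model on a frame of the class. Hardness always refers to many-one reductions.

We use the Mostert--Shields theorem in the following form, see \cite{KMP}.

\begin{proposition}\label{MS}
The non-idempotent elements of $*$ form a disjoint union of open intervals $(\alpha,\beta)$ with idempotent endpoints, the {\em components} of $*$. We have $a*a'=\min(a,a')$ unless $a$ and $a'$ lie in the same component. For each component there are $L\in\{1,\infty\}$ and a decreasing homeomorphism $t:[\alpha,\beta]\to[0,L]$ such that $t(a*a')=\min(L,t(a)+t(a'))$ for $a,a'\in[\alpha,\beta]$.
\end{proposition}

A component is a {\em \L ukasiewicz component} if $L=1$ and a {\em product component} if $L=\infty$. The minimum is the only continuous t-norm with no component.

Once a component is fixed, the {\em cost} of $a\in[0,1]$ is
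\[
\|a\|=t(\min(\beta,\max(\alpha,a)))\in[0,L].
\]
So values $a\geq\beta$ have cost $0$, and $\|a\|<L$ iff $a>\alpha$. For finite $\lambda$ we put $\lambda\dm\mu=\max(0,\lambda-\mu)$.

\begin{lemma}\label{cost}
The cost is continuous and non-increasing, and
\begin{itemize}
\item[(a)] $\|a*a'\|=\min(L,\|a\|+\|a'\|)$;
\item[(b)] $\|a'\|\le\|a\|+\|a\Rightarrow a'\|$;
\item[(c)] $\|a\Rightarrow a'\|=\|a'\|\dm\|a\|$ whenever $a'\ge\alpha$ and $\|a'\|<\infty$, and in particular whenever $\|a'\|<L$.
\end{itemize}
\end{lemma}

\begin{pf}
The first assertion and (a) follow from Proposition~\ref{MS}. Item (b) follows from (a) and $a*(a\Rightarrow a')\le a'$. In (c), both sides are $0$ if $a\le a'$ or $a'\ge\beta$. Otherwise $a\Rightarrow a'$ lies in $[\alpha,\beta)$. For $c$ in this interval, $a*c\le a'$ is equivalent to $\|a\|+t(c)\ge\|a'\|$, and the largest such $c$ has cost $\|a'\|-\|a\|$.
\end{pf}

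In a model we write
\[
\varphi[x]=\|e(x,\varphi)\|\qquad\text{and}\qquad d(x,y)=\|R(x,y)\|.
\]
On costs, $\wedge$ is the maximum, $\vee$ is the minimum, and infima become suprema. A strong conjunction of cost below $L$ has exactly the sum of the costs of its factors. By (b),
\begin{equation}\label{mp}
\psi[x]\le\varphi[x]+(\varphi\to\psi)[x],\qquad \varphi[y]\le d(x,y)+(\Box\varphi)[x].
\end{equation}
Thus $\varphi\to\psi$ should be read as ``$\psi$ costs at most as much as $\varphi$''. We shall often use these facts without mention.

\section{More about the box operator}

In this section we fix a component of $*$ and an arbitrary $*$-model. We reserve a variable $f$, the {\em potential}, and define
\[
\bd\varphi:=\Box(\varphi\to f)\to f.
\]
For $\delta\ge0$, call a world $x$ {\em $\delta$-regular} if $f[x]+\delta<L$ and $(f\to\Box f)[x]\le\delta$. In that case (\ref{mp}) gives $f[y]\le d(x,y)+f[x]+\delta$ for all $y$. So we may put
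\[
D(x,y)=d(x,y)+f[x]-f[y],
\]
with $D(x,y)=\infty$ when $d(x,y)=\infty$, and we have $D(x,y)\ge-\delta$.

To see the purpose of $D$, suppose that each world $x$ sits at the point $f[x]$ of the real line and that $d$ is the usual distance. Then $D(x,y)$ is $0$ when $y$ is to the right of $x$, and $2d(x,y)$ when it is to the left. The next lemma says that $\bd$ is a diamond for this asymmetric relation.

\begin{lemma}\label{diamond}
Let $x$ be $\delta$-regular and $I=\inf_y\{D(x,y)+\varphi[y]\}$. Then
\[
(\bd\varphi)[x]=\max(0,\min(f[x],I)).
\]
Moreover, if $d(x,y)<L$ then $e(y,f)\ge\alpha$ and $f[y]<\infty$.
\end{lemma}

\begin{pf}
Let $a_0=e(x,\Box f)$. Regularity gives $\|a_0\|<L$, so $a_0>\alpha$. Also $e(y,f)\ge R(x,y)*a_0$ for every $y$. The last assertion follows.

Fix $y$ and put $a=R(x,y)*e(y,\varphi)$. Then $R(x,y)\Rightarrow e(y,\varphi\to f)$ equals $a\Rightarrow e(y,f)$. We claim that
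\[
\|a\Rightarrow e(y,f)\|=f[x]\dm(D(x,y)+\varphi[y]).
\]
If $a>\alpha$, then $\|a\|=d(x,y)+\varphi[y]<L$, and the claim follows from the last assertion and Lemma~\ref{cost}(c). If $a\le\alpha$, then $a=a*a_0\le e(y,f)$, so the left side is $0$. In this case $d(x,y)+\varphi[y]\ge L$. Hence $D(x,y)+\varphi[y]$ is infinite if $L=\infty$ and at least $f[x]$ if $L=1$, so the right side is $0$ too.

Taking suprema gives $(\Box(\varphi\to f))[x]=f[x]\dm I$. By Lemma~\ref{cost}(c), $(\bd\varphi)[x]=f[x]\dm(f[x]\dm I)$, which is the stated value.
\end{pf}

We now fix a set $\mathcal D=\{z,u_1,u_2,b\}$ of {\em data variables}, and a further variable $p'$ for each $p\in\mathcal D$. Let $\sigma=z\sand u_1\sand u_2\sand b$ and $\sigma'=z'\sand u_1'\sand u_2'\sand b'$. For a variable $q$, put
\begin{align*}
g_q&:=q\sand((f\to f^2)\to f),\\
\Next_q&:=(\sigma'\to\bd(g_q\sand\sigma))\wedge\bigwedge_{p\in\mathcal D}(\bd(g_q\sand p^8)\to(p')^8).
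\end{align*}
The formula $\Next_q$ asks for a single world at which $q$ holds and the four data variables take the present values of their primed copies. The second factor of $g_q$ keeps the potential of that world away from $L$.

\begin{lemma}[Transfer lemma]\label{transfer}
Let $\delta>0$ and let $x$ be $\delta$-regular, with $\Next_q[x]\le\delta$ and $z'[x]\ge\delta$. Then $p'[x]+\delta<L$ for all $p\in\mathcal D$, and there is a world $y$ such that:
\begin{enumerate}
\item $D(x,y)+g_q[y]\le6\delta$;
\item $|p[y]-p'[x]|\le6\delta$ for all $p\in\mathcal D$;
\item $f[y]<\infty$ and $2f[y]\le L+7\delta$.
\end{enumerate}
\end{lemma}

The proof is in the appendix.

\section{Counter machines and non-axiomatizability}

A {\em machine} $M$ has a finite set $Q$ of states, an initial state $q_0$, two sets $\Halt,\Rec\subseteq Q$, and finitely many instructions $(q,k,o,\hat q)$. Here $q\ne\hat q$ are states, $k\in\{1,2\}$ and $o\in\{\mathsf{inc},\mathsf{dec},\mathsf{zero}\}$. A configuration is a triple $(q,c_1,c_2)\in Q\times\mathbb N^2$. The instruction changes the state from $q$ to $\hat q$ and, according to $o$, increments $c_k$, decrements $c_k$ (allowed only if $c_k>0$), or leaves it unchanged (allowed only if $c_k=0$). Several instructions may be allowed at once. Runs start at $(q_0,0,0)$. A run is {\em accepting} if it is finite and ends in $\Halt$, or it is infinite and visits $\Rec$ infinitely often.

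\begin{proposition}\label{machines}
The existence of an accepting run is $\Sigma^0_1$-hard for machines with $\Rec=\emptyset$ {\em\cite{Minsky}}, and $\Sigma^1_1$-hard for machines with $\Halt=\emptyset$ {\em\cite{AH}}.
\end{proposition}

These are the halting and recurrence problems for two-counter machines. Our requirement $q\ne\hat q$ is met by recording the parity of the step in the state.

Fix $M$. We regard its states as new variables, and take one more variable $v$. The cost of $z$ will be a unit that is multiplied by $16$ at every step, and $u_k$ will cost $c_k+1$ units. The cost of $b$ is a bound on the unit, which may be raised only in a state of $\Rec$.

For an instruction $\tau=(q,k,o,\hat q)$, define an update $U^\tau_k$ and a test $T^\tau$ by
\[
\begin{array}{c|c@{\qquad}c@{\qquad}c}
o&\mathsf{inc}&\mathsf{dec}&\mathsf{zero}\\\hline
U^\tau_k\ &\ u_k\sand z&z\to u_k&u_k\\
T^\tau&\top&u_k\to z^2&z\to u_k
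\end{array}
\]
and put $U^\tau_j=u_j$ for $j\ne k$. Let $B_q$ be $\top$ if $q\in\Rec$, and $b\to b'$ otherwise. Now define
\begin{align*}
A_\tau&:=T^\tau\wedge(z'\leftrightarrow z^{16})\wedge\bigwedge_{j=1,2}(u_j'\leftrightarrow(U_j^\tau)^{16})\wedge(b\to z)\wedge B_q\wedge\Next_{\hat q},\\
\chi&:=(f\to\Box f)\wedge\bigwedge_{q\in Q\setminus\Halt}\Big(q\to\bigvee_{\tau\text{ leaves }q}A_\tau\Big),\\
H&:=\chi\wedge(f\to\Box(f\sand\chi))\wedge q_0\wedge(z\leftrightarrow v^{17})\wedge(u_1\leftrightarrow z)\wedge(u_2\leftrightarrow z),\\
\Psi_M&:=H\to((f\sand v^{17})\to(f\sand v^{18})).
\end{align*}
Empty disjunctions are $\bot$ and empty conjunctions are $\top$. The formula $\Psi_M$ is computable from $M$ and does not depend on $*$. It has modal depth two and does not contain $\Diamond$.

\begin{lemma}[From runs to models]\label{build}
Suppose that $*\ne\min$ and $M$ has a finite accepting run. Then $\Psi_M$ and $\Box\Psi_M$ fail in a finite $*$-similarity frame. If $*$ has a product component and $M$ has an infinite accepting run, they fail in a countable $*$-similarity frame.
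\end{lemma}

\begin{pf}
Fix a component, which is a product component in the second case. Let the run be $(q_i,c_{1,i},c_{2,i})_{i\in W}$, where $W=\{0,\dots,n\}$ or $W=\mathbb N$. Put $i^+=i+1$, except that $n^+=n$ in the finite case. Let $m(i)$ be the least $j\ge i$ such that $q_j\in\Rec$ or $j$ is the last index. For $\varepsilon>0$ define
\begin{gather*}
z_i=17\cdot16^i\varepsilon,\qquad u_{k,i}=(c_{k,i}+1)z_i,\qquad b_i=z_{m(i)},\\
S_i=z_i+u_{1,i}+u_{2,i}+b_i,\qquad f_i=2^{i+3}S_{i^+}.
\end{gather*}
For each $p\in\mathcal D$ the sequence $(p_i)$ is non-decreasing, since a step at most halves $c_k+1$. Hence $f_{i+1}\ge2f_i$. Choose $\varepsilon$ so that $2f_i<L$ for all $i$, which is possible because $W$ is finite or $L=\infty$.

Put $R(i,i)=1$, and $R(i,j)=t^{-1}(|f_i-f_j|)$ for $i\ne j$. By the triangle inequality this is a $*$-similarity frame. At the world $i$, give the variables $p$, $p'$, $f$, $v$ the values in $[\alpha,\beta]$ whose costs are $p_i$, $p_{i^+}$, $f_i$, $\varepsilon$. Give $q_i$ the value $1$ and the other states the value $0$.

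By Lemma~\ref{cost}(c), $(\Box f)[i]=\sup_j\{f_j\dm|f_i-f_j|\}=f_i$, so every world is $0$-regular. We have $D(i,j)=0$ for $j\ge i$, and $D(i,j)=2(f_i-f_j)\ge f_i$ for $j<i$. Lemma~\ref{diamond} gives
\[
(\bd\varphi)[i]=\min\big(f_i,\inf_{j\ge i}\varphi[j]\big).
\]
Since $2f_j<L$, the cost $g_q[j]$ is $0$ if $q=q_j$ and $L$ otherwise.

Suppose $q_i\notin\Halt$, let $\tau$ be the instruction executed at step $i$, and let $q=q_{i+1}$. As $q\ne q_i$ and the data are non-decreasing,
\[
(\bd(g_q\sand\sigma))[i]=S_{i+1},\qquad(\bd(g_q\sand p^8))[i]=8p_{i+1}.
\]
Thus $\Next_q[i]=0$. The other conjuncts of $A_\tau$ have cost $0$ by Lemma~\ref{cost} and the choice of the data. For $B_{q_i}$, note that $m(i)=m(i+1)$ when $q_i\notin\Rec$.

It follows that $\chi[i]=0$ for all $i$. Hence $(\Box(f\sand\chi))[0]=f_0$ and $H[0]=0$. Since $f_0+18\varepsilon\le2f_0<L$, we get $\Psi_M[0]=\varepsilon>0$. Therefore $e(0,\Box\Psi_M)\le e(0,\Psi_M)<1$.
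\end{pf}

For the converse, the model need not attain its infima, and its values may lie in many different components.

\begin{lemma}[From models to runs]\label{extract}
Let $x_0$ be a world of a $*$-model, and let $r\in[0,1]$ satisfy $r>e(x_0,\Psi_M)$ and
\begin{equation}\label{quasi}
r*r*R(x_0,x)*R(x,y)\le R(x_0,y)\qquad\text{for all }x,y.
\end{equation}
Then $M$ has an accepting run.
\end{lemma}

\begin{pf}
Let $a=e(x_0,f\sand v^{17})$ and $a'=e(x_0,v)$. By residuation,
\[
r*e(x_0,H)>(a\Rightarrow a*a')\ge a'.
\]
In particular $a*a'<a=\min(a,a')$, so $a$ and $a'$ lie in the same component. We measure all costs in this component. With $\varepsilon=v[x_0]>0$ we have
\begin{equation}\label{root}
f[x_0]+17\varepsilon<L,\qquad H[x_0]\le\varepsilon,\qquad\|r\|\le\varepsilon.
\end{equation}
Put $\delta_0=2\varepsilon$ and $\delta_i=8^i\delta_0$. We construct a run $(q_i,c_{1,i},c_{2,i})$ and worlds $x_i$, at which $z,u_1,u_2$ have finite cost, such that:
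\begin{description}
\item[I1.] $f[x_i]+\delta_i<L$ and $\chi[x_i]+q_i[x_i]\le\delta_i$;
\item[I2.] $D(x_0,x_i)+\varepsilon\le\delta_i$, if $i\ge1$;
\item[I3.] $z[x_i]\ge16^i(7+2^{-i})\delta_0$;
\item[I4.] $\big|u_k[x_i]-(c_{k,i}+1)z[x_i]\big|\le16^i\big(5-(i+4)2^{-i}\big)\delta_0$ for $k=1,2$.
\end{description}
Condition I1 makes $x_i$ $\delta_i$-regular, so $D(x_i,\cdot)$ is defined. For $i=0$ the conditions follow from (\ref{root}), which gives $|z[x_0]-17\varepsilon|\le\varepsilon$ and $|u_k[x_0]-z[x_0]|\le\varepsilon$. The induction step is the following claim, proved in the appendix.

\medskip
\noindent{\bf Claim.} {\em If I1--I4 hold at stage $i$ and $q_i\notin\Halt$, then the run can be extended by one step, and $x_{i+1}$ chosen, so that they hold at stage $i+1$. Moreover $z[x_i]\le b[x_i]+\delta_i$ and $b[x_{i+1}]<\infty$. If $q_i\notin\Rec$, then also $b[x_{i+1}]\le b[x_i]+7\delta_i$.}
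\medskip

If the construction reaches $\Halt$, we are done. Otherwise it yields an infinite run. Suppose there is $m\ge1$ with $q_i\notin\Rec$ for all $i\ge m$. Since $7\delta_i=\delta_{i+1}-\delta_i$, the Claim gives $b[x_i]\le b[x_m]+\delta_i$ for these $i$. By I3,
\[
7\cdot16^i\delta_0\le z[x_i]\le b[x_m]+2\cdot8^i\delta_0\qquad(i\ge m).
\]
This is impossible, as $b[x_m]$ is finite. So the run is accepting.
\end{pf}

Let $\Lambda_0$ be the intersection of the sets $\Val(\mathcal K5(*))$ over all continuous t-norms.

\begin{theorem}[Non-axiomatizability]\label{main}
Let $*\ne\min$ be a continuous t-norm, and let $\Lambda\supseteq\Lambda_0$ be a set of formulas.
\begin{itemize}
\item[(a)] If all members of $\Lambda$ are valid in the finite $*$-similarity frames, then $\Lambda$ is $\Pi^0_1$-hard, and hence not recursively enumerable.
\item[(b)] If $*$ has a product component and all members of $\Lambda$ are valid in the countable $*$-similarity frames, then $\Lambda$ is $\Pi^1_1$-hard.
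\end{itemize}
The conditions on $\Lambda$ hold whenever $\Val(\mathcal K5(*))\subseteq\Lambda\subseteq\Val(\mathcal S5(*))$.
\end{theorem}

\begin{pf}
Suppose that $e(w,\Box\Psi_M)<1$ in a Euclidean model over some continuous t-norm. Then there is $x_0$ with $r:=R(w,x_0)>e(x_0,\Psi_M)$. For that t-norm, three instances of the Euclidean law read
\begin{gather*}
r*r\le R(x_0,x_0),\qquad R(x_0,x)*R(x_0,x_0)\le R(x,x_0),\\
R(x,x_0)*R(x,y)\le R(x_0,y).
\end{gather*}
Together they give (\ref{quasi}), so $M$ has an accepting run by Lemma~\ref{extract}. Thus $\Box\Psi_M\in\Lambda_0\subseteq\Lambda$ whenever $M$ has no accepting run.

Consider machines with $\Rec=\emptyset$ in case (a), and with $\Halt=\emptyset$ in case (b). If such a machine has an accepting run, then $\Box\Psi_M\notin\Lambda$ by Lemma~\ref{build}. Proposition~\ref{machines} completes the proof.
\end{pf}

For example, the set of formulas valid in $\mathcal{KD}45(*)$ for all continuous t-norms at once is $\Pi^1_1$-hard.

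\begin{corollary}\label{depth}
Let $*\neq\min$ and let $\mathcal C$ be $\mathcal K45$, $\mathcal{KD}45$ or $\mathcal S5$. The set of $\Diamond$-free formulas of modal depth two in $\Val(\mathcal C(*))$ is $\Pi^0_1$-hard. It is $\Pi^1_1$-hard if $*$ has a product component.
\end{corollary}

\begin{pf}
In these frames (\ref{quasi}) holds with $r=1$, so $\Psi_M$ can replace $\Box\Psi_M$ in the last proof.
\end{pf}

\section{Possibilistic semantics and exact complexity}

A formula of modal depth at most one has the same value at a world $x$ of a serial model as in the possibilistic model with $\pi=R(x,\cdot)$. So $\mathcal{KD}45(*)$ and $\mathcal P(*)$ validate the same formulas of that depth. For the full language the situation is as follows.

\begin{theorem}\label{char}
For a continuous t-norm $*$, the following are equivalent:
\begin{enumerate}
\item $*=\min$;
\item $\Val(\mathcal{KD}45(*))=\Val(\mathcal P(*))$;
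\item $\Val(\mathcal{KD}45(*))$ is decidable;
\item $\Val(\mathcal{KD}45(*))$ is recursively enumerable.
\end{enumerate}
\end{theorem}

\begin{pf}
That 1 implies 2 and 3 is the known G\"odel case \cite{BEGR,RTEG}. Clearly 3 implies 4, and 4 implies 1 by Theorem~\ref{main}.

To see that 2 implies 1, consider $(\Box p)^2\to\Box((\Box p)^2)$. It is valid in $\mathcal P(*)$, because there $\Box p$ has the same value at all worlds. Suppose $a*a<a$. Take the similarity frame on $\{x,y\}$ with $R(x,y)=a$, and let $e(x,p)=1$ and $e(y,p)=a$. Then $e(x,\Box p)=1$ and $e(y,\Box p)=a$. So the formula has value $(a\Rightarrow a*a)<1$ at $x$.
\end{pf}

We turn to upper bounds. Let $\Luk$ denote the \L ukasiewicz t-norm.

\begin{proposition}\label{fmp}
\begin{itemize}
\item[(a)] Let $\mathcal C$ be $\mathcal K45$, $\mathcal{KD}45$ or $\mathcal S5$. A formula that fails in $\mathcal C(\Luk)$ fails in a finite frame of $\mathcal C(\Luk)$.
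\item[(b)] A formula with $n$ occurrences of modal operators that fails in $\mathcal P(\Luk)$ fails in a possibilistic frame with at most $n+2$ worlds.
\end{itemize}
\end{proposition}

The proof is in the appendix. Part (b) is the familiar witness argument for universal frames (cf.\ \cite{Hajek10}) and is included for comparison. Over $\Luk$, the existence of a countermodel of a given finite size in any of our classes is expressed by a sentence of the decidable theory of $(\mathbb R,+,<,0,1)$. So (b) makes $\Val(\mathcal P(\Luk))$ decidable. It follows that the depth in Corollary~\ref{depth} cannot be lowered for $\mathcal{KD}45(\Luk)$. By Theorem~\ref{main}, on the other hand, the size of the frame in (a) has no computable bound.

\begin{theorem}[Exact complexity]\label{exact}
Let $\mathcal C$ be $\mathcal K45$, $\mathcal{KD}45$ or $\mathcal S5$.
\begin{itemize}
\item[(a)] $\Val(\mathcal C(\Luk))$ is $\Pi^0_1$-complete.
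\item[(b)] If $*$ has finitely many components and one of them is a product component, then $\Val(\mathcal C(*))$ is $\Pi^1_1$-complete. This includes the product t-norm.
\end{itemize}
\end{theorem}

\begin{pf}
Hardness is given by Theorem~\ref{main}. In (a), Proposition~\ref{fmp} lets us enumerate the non-valid formulas by trying every finite size.

In (b) we may assume, up to isomorphism, that the components have rational endpoints and carry affine copies of the \L ukasiewicz or the product t-norm. The graphs of $*$ and $\Rightarrow$ are then semialgebraic over $\mathbb Q$.

Every countermodel to $\varphi$ has a countable submodel in the same class that refutes $\varphi$. To obtain it, start from the refuting world. For each world already chosen, add countably many worlds approximating the infima and suprema of the modal subformulas of $\varphi$, and the supremum in the seriality condition. Repeat this $\omega$ times. The values of subformulas are preserved, and the remaining frame conditions are universal.

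A countable frame, with a table of values for the subformulas of $\varphi$, is coded by an element of $\mathbb N^{\mathbb N}$. The frame conditions, the evaluation clauses and the failure of $\varphi$ are arithmetical in this code, uniformly in $\varphi$. Hence non-validity is $\Sigma^1_1$.
\end{pf}

\section{Conclusions}

Over G\"odel logic, possibilistic frames are a convenient replacement for relational $KD45$ frames. Over every other continuous t-norm the two semantics have different logics, and the relational one admits no complete effective calculus. The obstruction is already present in similarity frames, so it also affects the laws of the residuum-based lower approximation operator of fuzzy rough sets.

Two questions remain. First, we have not determined the exact complexity when $*$ is not isomorphic to $\Luk$ but all its components are \L ukasiewicz components, nor that of $\Val(\mathcal K5(\Luk))$. For these we have only the $\Pi^0_1$ lower bound. Second, our argument uses continuity through Proposition~\ref{MS}. We do not know which left-continuous t-norms have a recursively enumerable relational $KD45$.

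\begin{thebibliography}{99}

\bibitem{AH} Alur, R., Henzinger, T.A.: A really temporal logic. J. ACM 41 (1994)

\bibitem{BDP} Borgwardt, S., Distel, F., Pe\~naloza, R.: The limits of decidability in fuzzy description logics with general concept inclusions. Artificial Intelligence 218 (2015)

\bibitem{BouJLC} Bou, F., Esteva, F., Godo, L., Rodr\'iguez, R.O.: On the minimum many-valued modal logic over a finite residuated lattice. J. Logic Comput. 21 (2011)

\bibitem{BEGR} Bou, F., Esteva, F., Godo, L., Rodr\'iguez, R.O.: Possibilistic semantics for a modal $KD45$ extension of G\"odel fuzzy logic. arXiv:1611.04444 (2016)

\bibitem{CaiRod} Caicedo, X., Rodr\'iguez, R.O.: Bi-modal G\"odel logic over $[0,1]$-valued Kripke frames. J. Logic Comput. 25 (2015)

\bibitem{CDS} Casta\~no, D., D\'iaz Varela, J.P., Savoy, G.: Strong standard completeness theorems for S5-modal \L ukasiewicz logics. arXiv:2408.04757 (2024)

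\bibitem{CeSt} Cerami, M., Straccia, U.: On the undecidability of fuzzy description logics with GCIs with \L ukasiewicz t-norm. arXiv:1107.4212 (2011)

\bibitem{DuPr} Dubois, D., Prade, H.: Rough fuzzy sets and fuzzy rough sets. Int. J. General Systems 17 (1990)

\bibitem{EGGR} Esteva, F., Garcia, P., Godo, L., Rodr\'iguez, R.: A modal account of similarity-based reasoning. Int. J. Approx. Reasoning 16 (1997)

\bibitem{Hajek98} H\'ajek, P.: Metamathematics of Fuzzy Logic. Kluwer (1998)

\bibitem{Hajek10} H\'ajek, P.: On fuzzy modal logics $S5(\mathcal C)$. Fuzzy Sets and Systems 161 (2010)

\bibitem{Johnson} Johnson, D.B.: Efficient algorithms for shortest paths in sparse networks. J. ACM 24 (1977)

\bibitem{KMP} Klement, E.P., Mesiar, R., Pap, E.: Triangular Norms. Kluwer (2000)

\bibitem{Minsky} Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{Montagna} Montagna, F.: On the predicate logics of continuous t-norm BL-algebras. Arch. Math. Logic 44 (2005)

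\bibitem{RTEG} Rodr\'iguez, R.O., Tuyt, O.F., Esteva, F., Godo, L.: Simplified Kripke semantics for K45-like G\"odel modal logics and its axiomatic extensions. Studia Logica 110 (2022). arXiv:2105.06570

\bibitem{Valverde} Valverde, L.: On the structure of F-indistinguishability operators. Fuzzy Sets and Systems 17 (1985)

\bibitem{Vidal21} Vidal, A.: On transitive modal many-valued logics. Fuzzy Sets and Systems 407 (2021)

\bibitem{Vidal22} Vidal, A.: Undecidability and non-axiomatizability of modal many-valued logics. J. Symbolic Logic 87 (2022). arXiv:2101.08767

\end{thebibliography}

\section*{Appendix}

\noindent{\bf Proof of Lemma~\ref{transfer}}

\begin{pf}
For $p\in\mathcal D$, the hypothesis on $\Next_q$ and Lemma~\ref{diamond} give
\[
\min(L,8p'[x])\le(\bd(g_q\sand p^8))[x]+\delta\le f[x]+\delta<L.
\]
So the minimum on the left is $8p'[x]$. Taking $p=z$ gives $f[x]\ge7\delta$. Hence $p'[x]\le f[x]/7$ for every $p$, and in particular $p'[x]+\delta<L$.

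Put $S=\sum_{p\in\mathcal D}p'[x]$. Then $S+2\delta\le\frac67f[x]<f[x]$. The first conjunct of $\Next_q$ gives $(\bd(g_q\sand\sigma))[x]\le S+\delta$. So by Lemma~\ref{diamond} there is $y$ with
\[
D(x,y)+(g_q\sand\sigma)[y]\le S+2\delta<f[x].
\]
Since $D(x,y)\ge-\delta$, the cost $(g_q\sand\sigma)[y]$ is below $L$ and equals $g_q[y]+\sum_pp[y]$. Put $E=D(x,y)+g_q[y]+\delta\ge0$. Then
\begin{equation}\label{upper}
\sum_{p\in\mathcal D}(p[y]-p'[x])\le3\delta-E.
\end{equation}
Lemma~\ref{diamond} also gives $(\bd(g_q\sand p^8))[x]\le E+8p[y]$. With the first display, this yields
\begin{equation}\label{lower}
p[y]-p'[x]\ge-\frac{E+\delta}{8}\qquad(p\in\mathcal D).
\end{equation}
Adding the four inequalities (\ref{lower}) and using (\ref{upper}), we get $-(E+\delta)/2\le3\delta-E$. Thus $E\le7\delta$, which is item~1. By (\ref{lower}) each of the four differences is at least $-\delta$, and by (\ref{upper}) their sum is at most $3\delta$. So each is at most $6\delta$, which is item~2.

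Finally, $D(x,y)<f[x]$ implies $d(x,y)<L$. By Lemma~\ref{diamond}, $e(y,f)\ge\alpha$ and $f[y]<\infty$. This proves item~3 when $L=\infty$. Let $L=1$. As $e(y,f^2)\ge\alpha$, Lemma~\ref{cost}(c) gives $(f\to f^2)[y]\le1-f[y]$. Hence
\[
f[y]\le(f\to f^2)[y]+((f\to f^2)\to f)[y]\le1-f[y]+g_q[y].
\]
Since $g_q[y]\le E\le7\delta$, item~3 follows.
\end{pf}

\medskip
\noindent{\bf Proof of the Claim in Lemma~\ref{extract}}

\begin{pf}
Write $x=x_i$, $\delta=\delta_i$ and $\theta=5\cdot16^i\delta_0$. By I3 and I4,
\begin{equation}\label{margin}
z[x]\ge7\delta,\qquad z[x]>\theta+\delta,\qquad\big|u_j[x]-(c_{j,i}+1)z[x]\big|\le\theta.
\end{equation}

\noindent{\em Choice of the next world.} By I1, the disjunction of the formulas $A_\tau$, for $\tau$ leaving $q_i$, has cost at most $\delta<L$ at $x$. So it is not empty, and $A_\tau[x]\le\delta$ for some $\tau=(q_i,k,o,\hat q)$. Then $z'[x]+\delta\ge(z^{16})[x]\ge z[x]\ge7\delta$. Hence Lemma~\ref{transfer} applies to $\Next_{\hat q}$. Let $y=x_{i+1}$ be the world it provides.

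We have $p'[x]+\delta<L$ for all $p\in\mathcal D$. By the biconditionals in $A_\tau$, the formulas $z^{16}$ and $(U^\tau_j)^{16}$ therefore have cost below $L$ at $x$, and these costs are $16z[x]$ and $16U^\tau_j[x]$. Together with item~2 of Lemma~\ref{transfer}, the biconditionals give
\begin{equation}\label{update}
\big|z[y]-16z[x]\big|\le7\delta,\qquad\big|u_j[y]-16U^\tau_j[x]\big|\le7\delta.
\end{equation}
We also have $u_j[x]\le z[x]+U_j^\tau[x]<L$. All data variables have finite cost at $y$. The assertions of the Claim about $b$ follow from item~2 and the conjuncts $b\to z$ and $B_{q_i}$ of $A_\tau$.

\medskip
\noindent{\em The instruction is allowed.} If $o=\mathsf{zero}$ and $c_{k,i}\ge1$, the test $T^\tau$ and (\ref{margin}) give
\[
2z[x]-\theta\le u_k[x]\le z[x]+\delta.
\]
If $o=\mathsf{dec}$ and $c_{k,i}=0$, they give
\[
2z[x]\le u_k[x]+\delta\le z[x]+\theta+\delta.
\]
Both contradict $z[x]>\theta+\delta$. So $\tau$ can be executed. Let $(q_{i+1},c_{1,i+1},c_{2,i+1})$ be the resulting configuration, with $q_{i+1}=\hat q$. When $o=\mathsf{dec}$ we have $u_k[x]\ge2z[x]-\theta\ge z[x]$. Thus, in all cases, Lemma~\ref{cost} gives
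\begin{equation}\label{U}
U_j^\tau[x]=u_j[x]+(c_{j,i+1}-c_{j,i})z[x]\qquad(j=1,2).
\end{equation}

\noindent{\em Conditions I3 and I4.} Note that $7\delta\le8\delta=16^{i+1}2^{-(i+1)}\delta_0$. By (\ref{update}),
\[
z[y]\ge16^{i+1}\big(7+2^{-i}-2^{-(i+1)}\big)\delta_0,
\]
which is I3 at stage $i+1$. Since $c_{j,i+1}+1\le i+2$, (\ref{update}) and (\ref{U}) yield
\begin{align*}
\big|u_j[y]-(c_{j,i+1}+1)z[y]\big|
&\le16\big|u_j[x]-(c_{j,i}+1)z[x]\big|+8(i+3)\delta\\
&\le16^{i+1}\big(5-(i+4)2^{-i}+(i+3)2^{-(i+1)}\big)\delta_0\\
&=16^{i+1}\big(5-(i+5)2^{-(i+1)}\big)\delta_0.
\end{align*}
This is I4 at stage $i+1$.

\medskip
\noindent{\em Condition I2.} We prove the stronger inequality
\begin{equation}\label{strong}
D(x_0,y)+\varepsilon+g_{\hat q}[y]\le8\delta=\delta_{i+1}.
\end{equation}
For $i=0$ it follows from item~1 of Lemma~\ref{transfer}. For $i\ge1$, (\ref{quasi}) and (\ref{root}) give $d(x_0,y)\le d(x_0,x)+d(x,y)+2\varepsilon$. These terms and the potentials are all finite, so
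\[
D(x_0,y)\le D(x_0,x)+D(x,y)+2\varepsilon.
\]
By I2 and item~1, the left side of (\ref{strong}) is at most $\delta+6\delta+2\varepsilon\le8\delta$.

\medskip
\noindent{\em Condition I1.} If $L=\infty$, then $f[y]+8\delta<L$ because $f[y]$ is finite. If $L=1$, then $112\delta\le16z[x]<1$, and item~3 of Lemma~\ref{transfer} gives $f[y]+8\delta\le\frac12+12\delta<1$.

Now we use the conjunct $f\to\Box(f\sand\chi)$ of $H$. By (\ref{mp}), (\ref{root}) and (\ref{strong}),
\[
(f\sand\chi)[y]\le d(x_0,y)+f[x_0]+\varepsilon=f[y]+D(x_0,y)+\varepsilon\le f[y]+8\delta<L.
\]
So the left side is $f[y]+\chi[y]$, and $\chi[y]\le D(x_0,y)+\varepsilon$. As $\hat q[y]\le g_{\hat q}[y]$, (\ref{strong}) gives $\chi[y]+\hat q[y]\le\delta_{i+1}$.
\end{pf}

\medskip
\noindent{\bf Proof of Proposition~\ref{fmp}}

\begin{pf}
Over $\Luk$ we have $\|a\|=1-a$, and Lemma~\ref{cost}(c) holds without restriction. The formula $\Diamond\psi$ is equivalent to $\Box(\psi\to\bot)\to\bot$, so we may assume that the given formula $\varphi$ has no $\Diamond$. Let $\Sigma$ be its set of subformulas, and fix a model of the class and a world $x_0$ with $\varphi[x_0]>0$.

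\medskip
(a) We use an approximate filtration, with a distance in the style of Valverde's representation of similarity relations \cite{Valverde}. Let $s_x=(\psi[x])_{\psi\in\Sigma}$, and let $X$ be the closure of $\{s_x:x\in W\}$ in $[0,1]^\Sigma$ with the maximum norm. For $s,s'\in X$, define
\[
d^*(s,s')=\max_{\Box\psi\in\Sigma}\ \max\big(|s(\Box\psi)-s'(\Box\psi)|,\ s'(\psi)-s(\Box\psi)\big),
\]
an empty maximum being $0$. This function takes values in $[0,1]$ and is $1$-Lipschitz in each argument. It depends on its first argument only through the coordinates $\Box\psi$, so
\[
|d^*(s,s'')-d^*(s',s'')|\le d^*(s,s').
\]
Hence $1-d^*$ is transitive and Euclidean on every subset of $X$.

The given frame is transitive and Euclidean, so $|d(x,w)-d(y,w)|\le d(x,y)$ for all $w$. Therefore $|(\Box\psi)[x]-(\Box\psi)[y]|\le d(x,y)$. With (\ref{mp}) this gives $d^*(s_x,s_y)\le d(x,y)$. We deduce that
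\begin{equation}\label{sup}
s(\Box\psi)=\sup_{s'\in X}\{s'(\psi)\dm d^*(s,s')\}\qquad(s\in X,\ \Box\psi\in\Sigma).
\end{equation}
Indeed, $\ge$ holds by the definition of $d^*$. The inequality $\le$ holds for $s=s_x$ because $d^*(s_x,s_y)\le d(x,y)$, and it extends to $X$ by continuity.

Given $\eta>0$, choose a finite $N\subseteq X$ that contains $s_{x_0}$ and has a point within $\eta$ of each point of $X$. In the case of $\mathcal S5$, continuity gives $d^*(s,s)=0$ on $X$, and a reflexive Euclidean relation is symmetric. In the case of $\mathcal{KD}45$, continuity and compactness give, for each $s\in N$, some $s'\in X$ with $d^*(s,s')=0$. Then $d^*(s',s')=0$ by the Euclidean law, so adding these finitely many points to $N$ makes it serial. In all three cases, $\langle N,1-d^*\rangle$ belongs to $\mathcal C(\Luk)$.

Give each variable $p\in\Sigma$ the cost $s(p)$ at $s\in N$. Let $\ell(\psi)$ be the number of occurrences of $\Box$ in $\psi$. We show by induction that, in the new model,
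\[
|\psi[s]-s(\psi)|\le2\ell(\psi)\eta\qquad(\psi\in\Sigma,\ s\in N).
\]
The propositional evaluation clauses hold on $X$ by continuity, and a binary connective at most adds the errors of its arguments. For $\Box\psi$, replacing $X$ by $N$ in (\ref{sup}) changes the value by at most $2\eta$. Replacing $s'(\psi)$ by $\psi[s']$ changes it by at most $2\ell(\psi)\eta$. This completes the induction. For small $\eta$ we obtain $\varphi[s_{x_0}]>0$.

\medskip
(b) Add to each vector $s_x$ the coordinate $s_x(\pi)=\|\pi(x)\|$, and again let $X$ be the closure. The coordinates $\Box\psi$ are now constant on $X$. By continuity, $s(\psi)\dm s(\pi)\le s(\Box\psi)$ throughout $X$, and by compactness equality holds at some point. Keep one such point for each $\Box\psi\in\Sigma$, one point with $s(\pi)=0$, and $s_{x_0}$. These at most $n+2$ points form a possibilistic model. By induction, each $\psi\in\Sigma$ has cost $s(\psi)$ at $s$ in this model, so $\varphi$ fails at $s_{x_0}$.
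\end{pf}

\end{document}
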